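\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathcal E}
\newcommand{\DD}{\mathcal D}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}
\title{\bfseries\sffamily The Crystallization of Log-Gases with Unrestricted Charges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-dimensional log-gas of total charge $N$ in which particles of every positive integer charge may occur. For any confining polynomial potential, any fixed $\beta>0$, and any fugacities bounded above and below by powers of the charge, the gas crystallizes as $N\to\infty$. With probability tending to $1$, every gap between neighboring particles, outside two boundary layers of polylogarithmic width, is $2\pi/e+o(1)$, and the charges of these particles follow the equilibrium density. We also find the first two corrections to the continuum value of the free energy. On the unit circle with no external field the same gas consists, with probability tending to $1$, of exactly three particles.
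\end{abstract}

\section{Introduction}

Picture a wire carrying $N$ units of positive charge, which may gather into point particles in any way at all: $N$ particles of charge $1$, one particle of charge $N$, or anything in between. The particles repel logarithmically, and the system is held at inverse temperature $\beta$. We look at two wires.
\begin{enumerate}
\item The Line. The charge is confined by a polynomial potential.
\item The Unit Circle. There is no external field.
\end{enumerate}

When the charges are drawn from a given list, this is the isocharge grand canonical ensemble of Sinclair \cite{S}, who expressed its partition function, for suitable $\beta$ and charges, as a Berezin integral. Nothing in that formula requires the list to stay fixed as $N$ grows. Our question is which charges the gas selects when it is offered all of them, and where it puts them.

On the line it selects very large charges and places them near the points of a lattice. The lattice constant
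\[
\lambda=2\pi/e
\]
is the same for every temperature, and for all the potentials and fugacities described below. The potential determines how heavy the particles are, but not how far apart they sit. A heuristic explains the constant. Collecting a uniform charge density $\rho$ into equal particles at spacing $d$ lowers the energy per unit length by $\frac12\rho^2d\log(2\pi/d)$, and this is largest at $d=\lambda$. The work lies in showing that nothing irregular does better, that the lattice survives a varying density, and that thermal fluctuations do not create a single defect in the bulk.

\subsection{The Setup}

Fix $\beta>0$ and a real polynomial $U$ of degree $2m\ge2$ with positive leading coefficient. Fix also positive fugacities $z_1,z_2,\ldots$ such that, for some constant $C_0$,
\begin{equation}\label{fug}
|\log z_q|\le C_0\log(q+1)\qquad(q\ge1).
\end{equation}
The basic example is $z_q=1$. A \emph{state} consists of particles at distinct locations $x_1,\ldots,x_M$, with positive integer charges $q_1,\ldots,q_M$ whose sum is $N$. Its energy is
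\[
E=\sum_iq_iU(x_i)-\sum_{i<j}q_iq_j\log|x_i-x_j|.
\]
The partition function is
\begin{equation}\label{ZN}
Z_N=\sum_{M=1}^N\frac1{M!}\sum_{q_1+\cdots+q_M=N}z_{q_1}\cdots z_{q_M}\int_{\R^M}e^{-\beta E}\,dx_1\cdots dx_M,
\end{equation}
and the weights in this sum, divided by $Z_N$, define the probability measure on states.

This is the ensemble of \cite{S} with charge vector $(1,2,\ldots,N)$. In particular, if $\beta$ is the square of an even integer, then $Z_N=\int\exp(\sum_{q\le N}z_q\omega_q)\,d\epsilon_{\mathrm{vol}}$, where the $\omega_q$ are the Wronskian forms of \cite{S}. Our proofs do not use this identity.

\section{Equilibrium Measures and Cosine Coefficients}

The results are stated in terms of the continuous charge distribution of least energy.

\subsection{The Equilibrium Measure}

Let $I_N$ be the minimum of
\[
\int U\,d\mu-\frac12\iint\log|x-y|\,d\mu(x)\,d\mu(y)
\]
over positive measures of mass $N$. We use the following standard description of the minimizer; see \cite[\S5]{DKMVZ}. For large $N$ it has a density $\rho_N$ supported on one interval $[a_N,b_N]$. The half-length $\ell_N$ of this interval is of exact order $N^{1/2m}$, and its midpoint $o_N$ is bounded. With $y=(x-o_N)/\ell_N$,
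\begin{equation}\label{eqm}
\rho_N(x)=\frac N{\ell_N}\,p_N(y)\sqrt{1-y^2}.
\end{equation}
Here $p_N$ is a polynomial of degree $2m-2$, whose coefficients converge to those of a polynomial of the same degree that is positive on $\R$. The effective potential $U(x)-\int\log|x-x'|\rho_N(x')\,dx'$ is constant on $[a_N,b_N]$. Outside, it increases away from the interval at the rate
\begin{equation}\label{rate}
\pi\frac N{\ell_N}\,p_N(y)\sqrt{y^2-1}.
\end{equation}

\subsection{The Bulk and the Cosine Coefficients}

Write $D(x)$ for the distance from $x$ to $\{a_N,b_N\}$. The \emph{bulk} is the set of $x\in[a_N,b_N]$ with $D(x)\ge\log^5N$. The \emph{cosine coefficients} $c_k=c_k(N)$ are defined by
\[
\rho_N(o_N+\ell_N\cos\theta)=\sum_{k\ge0}c_k\cos k\theta .
\]

\section{Statement of Results}

\begin{thm}\label{crystal}
Let $\beta>0$, let $U$ be a polynomial of degree $2m\ge 2$ with positive leading coefficient, and assume \eqref{fug}. There is a constant $C$ such that, for all large $N$, the following hold with probability at least $1-e^{-\log^2N}$. Let $x_1<\cdots<x_n$ be all the particles in the bulk, and let $q_1,\ldots,q_n$ be their charges.
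\begin{enumerate}
\item The gaps satisfy
\[
\sum_{j=1}^{n-1}D(x_j)\,(x_{j+1}-x_j-\lambda)^2\le C\log^4N.
\]
In particular, every one of them is $\lambda+O(1/\sqrt{\log N})$.
\item For every $j$,
\[
\left|\frac{q_j}{\lambda\rho_N(x_j)}-1\right|\le\frac{C\log^2N}{\sqrt{D(x_j)}}.
\]
\item The points $x_1$ and $x_n$ are within $C$ of the two ends of the bulk. At most $C\log^6N$ particles lie outside the bulk, and each of these has $D(x)\le C\log^5N$.
\end{enumerate}
\end{thm}

By the first statement and the Cauchy--Schwarz inequality, for $j<k$,
\begin{equation}\label{order}
|x_k-x_j-(k-j)\lambda|\le \Big(C\log^4N\sum_{j\le i<k}\frac1{D(x_i)}\Big)^{1/2}=O(\log^{5/2}N).
\end{equation}
The total number of particles is therefore $(b_N-a_N)/\lambda+O(\log^6N)$. Moreover, where $D(x)$ is comparable to $\ell_N$, the particles in any window of length $o(\ell_N/\log^4N)$ are uniformly within $o(1)$ of one translate of $\lambda\Z$.

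\begin{thm}\label{free}
Under the hypotheses of Theorem~\ref{crystal},
\[
\frac1\beta\log Z_N=-I_N+\frac\pi e\int\rho_N^2\,dx+\frac{\pi^2}{e^2}\sum_{k\ge1}kc_k^2+O\big(N^{2-3/2m}\log^4N\big).
\]
\end{thm}

The two correction terms have orders $N^{2-1/2m}$ and $N^{2-1/m}$. For $U(x)=x^2/2$ we have $\rho_N(x)=\pi^{-1}\sqrt{2N-x^2}$. The gas then has about $(e/\pi)\sqrt{2N}$ particles, a bulk particle at $x$ has charge about $(2/e)\sqrt{2N-x^2}$, and
\[
\frac1\beta\log Z_N=\frac{N^2}4\log\frac N2-\frac38N^2+\frac{8\sqrt2}{3\pi e}N^{3/2}+\frac8{\pi^2e^2}N+O(\sqrt N\log^4N).
\]

\begin{rem}
The unit of length is the distance at which the pair interaction vanishes. Multiplying $z_q$ by $r^{\beta q^2/2}$, with $r>0$, amounts to changing this unit, and turns the lattice constant into $r\lambda$. The powers of $\log N$ are not meant to be sharp. We do not determine the arrangement inside the boundary layers, nor whether the left side of \eqref{order} is $o(1)$ across macroscopic distances.
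\end{rem}

Earlier work on these ensembles, as far as we know, keeps the list of charges fixed or gives exact formulas at finite $N$. Wolff and Wells \cite{WW} removed the parity restriction from Sinclair's formula, and Jokela, J\"arvinen and Keski-Vakkuri \cite{JJK} studied the canonical partition function on the circle. Asymptotics are known for the solvable gas with charges $1$ and $2$ \cite{RSX,SS,DHR}. With a fixed list the number of particles is of order $N$. For a single species, Sandier and Serfaty \cite{SaSe} proved crystallization in the limit $\beta\to\infty$. Here $\beta$ stays fixed: the gas makes the effective exponent $\beta q^2$ large by choosing large $q$.

A lattice whose spacing is independent of the density is known in soft matter physics as a cluster crystal. Likos, Mladek, Gottwald and Kahl \cite{LMGK} predicted such phases for bounded interactions by density functional theory. S\"ut\H o \cite{Su1,Su2} proved that they occur as ground states of certain bounded interactions, and studied the leading order of the free energy at high density. Theorem~\ref{crystal} concerns a long-range interaction, a nonuniform density and a positive temperature, and it controls every bulk particle.

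Our lower bound on the energy uses the linear programming method, as in Cohn and Kumar \cite{CK}. The auxiliary function is a band-limited interpolant of the logarithm, of the kind constructed by Carneiro and Vaaler \cite[\S2]{CV}, following Beurling, Selberg and Lerma. The expansion about the equilibrium measure is in the spirit of \cite{SaSe}, and the averaging at the end of Section~\ref{merge} is the device of Motzkin and Straus \cite{MS}.

\subsection{The Circular Ensemble}

Now let the $x_i$ lie on the unit circle in $\mathbb C$, take $U=0$, and use arc length in \eqref{ZN}. The circumference is $e$ lattice spacings, and the gas rounds $e$ to $3$.

\begin{thm}\label{circle}
For distinct points $x_i$ on the unit circle and positive real numbers $q_i$ with sum $N$,
\[
\prod_{i<j}|x_i-x_j|^{q_iq_j}\le3^{N^2/6}.
\]
Equality holds exactly for three equal charges at the vertices of an equilateral triangle. For fixed $\beta>0$ and fugacities satisfying \eqref{fug}, the circular ensemble has
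\[
\log Z_N=\tfrac\beta6N^2\log3+O(\log N).
\]
With probability tending to $1$ it consists of exactly three particles, with charges $N/3+o(N)$ and mutual distances $\sqrt3+o(1)$.
\end{thm}

For integer charges the product is the modulus of a confluent Vandermonde determinant of size $N$. The inequality bounds it over all nodes on the circle and all multiplicities at once.

\section{The Proofs of Theorems~\ref{crystal}, \ref{free} and \ref{circle}}

Throughout, $N$ is large. The constants $C,c>0$, and those implied by $\lesssim$, $\asymp$ and $O$, depend only on $U$, $\beta$ and $C_0$. We write $\br x=1+|x|$ and $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}\,dx$.

\subsection{A Minorant of the Logarithm}

On the line we measure length in units of $\lambda$ from now on. Put $V(x)=U(\lambda x)$ and $\rho(x)=\lambda\rho_N(\lambda x)$, and identify a state with the measure $\mu=\sum q_i\delta_{x_i}$. Define
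\[
W(x)=-\log|x|\quad(x\ne0),\qquad W(0)=\log\lambda,
\]
\[
H(\mu)=\int V\,d\mu+\frac12\iint W(x-y)\,d\mu(x)\,d\mu(y).
\]
Since $2\sum_{i<j}q_iq_j=N^2-\sum q_i^2$, we have
\begin{equation}\label{shift}
E=H(\mu)-\tfrac12N^2\log\lambda,\qquad I_N=H(\rho)-\tfrac12N^2\log\lambda.
\end{equation}
Let $\Pi$ be the measure on states given by $\frac1{M!}\prod_i(\lambda z_{q_i}\,dx_i)$, summed as in \eqref{ZN}. The ensemble is $Z^{-1}e^{-\beta H}\Pi$, where $Z=\lambda^{-\beta N^2/2}Z_N$.

Set $R(0)=0$ and
\[
R(x)=\frac{\sin^2\pi x}{x^2}\int_0^\infty\frac{u^3}{x^2+u^2}\,\frac{du}{\sinh^2\pi u}\qquad(x\neq0).
\]
Then $R(x)\asymp x^{-4}\sin^2\pi x$ for $|x|\ge\frac12$, and $R(x)\asymp\log(1/|x|)$ for $0<|x|\le\frac12$. In particular,
\begin{equation}\label{Rlow}
R(x)\gtrsim\dist(x,\Z\setminus\{0\})^2\,\br x^{-4}\qquad(x\ne0).
\end{equation}

\begin{lemma}\label{minor}
We have $\int R=1$. The function $g=W-R$ is continuous, and
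\begin{equation}\label{gam}
g(x)-g(0)=\int_{-1}^1\gamma(\xi)(\cos2\pi x\xi-1)\,d\xi,\qquad\text{where}\quad\gamma(\xi)\asymp\frac{(1-|\xi|)^3}{|\xi|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\max(1-|\xi|,0)$. The transforms of $x^{-2}\sin^2\pi x$ and $u/(x^2+u^2)$ are $\pi^2s$ and $\pi e^{-2\pi u|\xi|}$. Hence the transform of $\sin^2\pi x\,\big(u/x^2-u/(x^2+u^2)\big)$ is
\[
\pi e^{-2\pi u|\xi|}\sinh^2\pi u-\frac\pi2\big(\sinh2\pi us-2\pi us\big).
\]
Divide by $\sinh^2\pi u$ and integrate in $u$, using $\sinh^{-2}v=4\sum_{n\ge1}ne^{-2nv}$. For $\xi\ne0$ this gives $\hat R(\xi)=1/(2|\xi|)-\gamma(\xi)$, where
\[
\gamma(\xi)=\frac12\int_0^\infty\frac{\sinh2sv-2sv}{\sinh^2v}\,dv=\sum_{n\ge1}\frac{s^3}{n(n^2-s^2)}.
\]
The estimate for $\gamma$ follows. As $\xi\to0$ the first term of the series is $1/(2|\xi|)-\frac54+o(1)$, and the rest tend in sum to $\frac14$. Thus $\hat R(0)=1$.

Away from the origin the transform of $-\log|x|$ is $1/(2|\xi|)$. So $g$ and the integral in \eqref{gam} differ, for $x\ne0$, by a polynomial. Both grow at most logarithmically, so the polynomial is constant.

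It remains to check continuity at $0$. A primitive of $v/\sinh^2v$ is $\log\sinh v-v\coth v$. Therefore
\[
\lim_{x\to0}\big(R(x)+\log|x|\big)=\lim_{\epsilon\to0}\Big(\log\epsilon+\int_{\pi\epsilon}^\infty\frac{v\,dv}{\sinh^2v}\Big)=1-\log2\pi=-\log\lambda.
\]
This says $g(x)\to W(0)=g(0)$, and it is the step that requires $\lambda=2\pi/e$.
\end{proof}

For a compactly supported signed measure $\nu$ of total mass $0$, put
\[
\|\nu\|^2=\iint g(x-y)\,d\nu(x)\,d\nu(y)=\int_{-1}^1\gamma\,|\hat\nu|^2\,d\xi.
\]
Let $H_g$ be defined like $H$, with $g$ in place of $W$. For every state,
\begin{equation}\label{split}
H(\mu)=H_g(\mu)+\frac12\sum_iq_ir_i,\qquad r_i=\sum_{j\ne i}q_jR(x_i-x_j)\ge0.
\end{equation}

We fix two real even Schwartz functions. The first, $\phi$, has $\hat\phi$ supported in $[-\frac34,\frac34]$ and $\sum_n\hat\phi(\xi+n)=1$. Thus $\phi(0)=\int\phi=1$, and $\phi$ vanishes at the nonzero integers. The second, $\psi$, is nonnegative, is positive on $[-1,1]$, and has $\hat\psi$ supported in $[-\frac34,\frac34]$; a dilate of $\phi^2$ will do. Since $\gamma\gtrsim1$ on $[-\frac34,\frac34]$,
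\begin{equation}\label{band}
\|f*\nu\|_2+\|f*\nu\|_\infty\lesssim\|\nu\|\qquad(f=\phi,\psi).
\end{equation}

\subsection{The Corrected Density}

Let $S=[a,b]=[o-\ell,o+\ell]$ be the support of $\rho$, and set
\[
t(x)=\dist(x,\{a,b\}),\quad T=1+t,\quad L=\log N,\quad A=N\ell^{-3/2},\quad\EE=A^2L^4.
\]
Thus $\EE$ has the order of the error in Theorem~\ref{free}. Since $\ell\lesssim\sqrt N$, we have $A^2\gtrsim\ell$ and $A\gtrsim N^{1/4}$. By \eqref{eqm},
\begin{equation}\label{rho}
\rho\asymp At^{1/2},\qquad|\rho'|\lesssim At^{-1/2},\qquad|\rho''|\lesssim At^{-3/2}\qquad\text{on }S.
\end{equation}
By \eqref{rate}, $V+W*\rho=\text{const}+\zeta$, where $\zeta=0$ on $S$ and $\zeta\gtrsim At^{3/2}$ off $S$.

Expanding $H_g$ about $\rho$ would leave an error as large as the cost of a missing particle. We therefore correct $\rho$ first. Write $P(\theta)=\rho(o+\ell\cos\theta)=\sum P_k\cos k\theta$, so that $P_k=\lambda c_k$.

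\begin{lemma}\label{tau}
There is a function $\tau$ supported on $S$ such that
\[
\int\tau=0,\qquad\int\rho\tau=\frac12\sum_{k\ge1} kP_k^2,\qquad W*\tau=\rho-P_0+\eta,
\]
where $\eta=0$ on $S$ and $|\eta|\lesssim ALT^{1/2}$ off $S$. On $S$,
\begin{equation}\label{taub}
\Big|\int_a^x\tau\Big|+t|\tau|+t^2|\tau'|\lesssim At^{1/2}\log(2\ell/t).
\end{equation}
\end{lemma}

\begin{proof}
Put $Q=N/\ell$. Then $P(\theta)=Qp_N(\cos\theta)|\sin\theta|$, so $|P_k|\lesssim Qk^{-2}$ for $k\ge1$. Let $\tilde P=\sum P_k\sin k\theta$ be the conjugate function. Define $\tau$ by $\int_a^x\tau=-\tilde P(\theta)/\pi$, where $x=o+\ell y$, $y=\cos\theta$ and $0\le\theta\le\pi$. In the variable $\theta$ the measure $\tau\,dx$ is $\pi^{-1}\sum kP_k\cos k\theta\,d\theta$, with convergence in $L^2$. This gives the two integrals.

The conjugate of $\sgn\sin\theta$ is $\frac2\pi\log|\tan\frac\theta2|$. Conjugation commutes with multiplication by a trigonometric polynomial, up to a trigonometric polynomial of no higher degree. Since $\tilde P$ is odd,
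\[
\tilde P=Q\sqrt{1-y^2}\,\Big(\frac1\pi p_N(y)\log\frac{1-y}{1+y}+\tilde p_N(y)\Big)
\]
for a polynomial $\tilde p_N$ with bounded degree and bounded coefficients. Differentiation gives \eqref{taub}.

For $x\in S$, the expansion
\[
-\log|\cos\theta-\cos\theta'|=\log2+2\sum_{k\ge1}k^{-1}\cos k\theta\cos k\theta'
\]
gives $W*\tau=P-P_0$. For $x\notin S$ write $y=(v+v^{-1})/2$ with $|v|<1$. The same expansion, with $v^k$ for $\cos k\theta$ and a different constant term, gives $\eta=\sum_{k\ge0}P_kv^k$. Now $P(0)=P(\pi)=0$ and $1-|v|\lesssim\sqrt{T/\ell}$. Hence
\[
|\eta|\lesssim Q\sum_{k\ge1}k^{-2}\min\big(1,k\sqrt{T/\ell}\big)\lesssim ALT^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{conv}
Let $f$ be even, with $|f(x)|\lesssim x^{-4}$ for $|x|\ge1$ and $|f(x)|\lesssim\log(2/|x|)$ for $|x|\le1$. Then, on all of $\R$,
\[
\Big|f*\rho-\rho\int f\Big|\lesssim AT^{-3/2},\qquad|f|*|\tau|\lesssim ALT^{-1/2}.
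\]
If also $\int f=0$, then $|f*\tau|\lesssim ALT^{-3/2}$.
\end{lemma}

\begin{proof}
We have $\rho(x-y)\lesssim A(T(x)+|y|)^{1/2}$. By \eqref{taub}, $\tau$ has $L^{3/2}$ norm $O(AL)$ on every unit interval. These two facts and H\"older's inequality settle the case $t(x)<2$.

If $t(x)\ge2$, write the first quantity as $\int f(y)(\rho(x-y)-\rho(x))\,dy$, and the third in the same way. The same two facts show that the range $|y|>t(x)/2$ contributes $O(AT^{-5/2})$ to the first quantity and $O(ALT^{-3})$ to the others. On the range $|y|\le t(x)/2$, everything vanishes if $x\notin S$. If $x\in S$, use respectively the evenness of $f$ with the bound on $\rho''$, the bound on $\tau$, and the bound on $\tau'$. This is possible because $\int\br y^2|f(y)|\,dy<\infty$.
\end{proof}

\subsection{The Expansion of the Energy}

Put $\sigma=\rho+\tau$ and $H_*=H_g(\sigma)$. Since $V+W*\rho$ is constant on $S$, Lemma~\ref{tau} gives $H(\sigma)=H(\rho)+\frac12\int\rho\tau$. Also
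\[
\int\rho\,T^{-3/2}\lesssim AL,\qquad\int|\tau|\,T^{-1/2}\lesssim AL^2.
\]
So Lemma~\ref{conv} gives $\int\sigma\,(R*\sigma)=\int\rho^2+2\int\rho\tau+O(\EE)$. Therefore
\begin{equation}\label{Hstar}
H_*=H(\rho)-\frac12\int\rho^2-\frac14\sum kP_k^2+O(\EE).
\end{equation}
The potential of $\sigma$ is
\begin{equation}\label{pot}
V+g*\sigma=\text{const}+\zeta+\eta+h-\phi*\tau,
\end{equation}
where $h=(\rho-R*\rho)+(\phi-R)*\tau$. By Lemma~\ref{conv}, $|h|\lesssim ALT^{-3/2}$.

For a state $\mu$ write $\nu=\mu-\sigma$, and define its \emph{excess}
\[
\DD(\mu)=\frac14\|\nu\|^2+\frac12\int\zeta\,d\mu+\frac12\sum_iq_ir_i.
\]
All three terms are nonnegative.

\begin{lemma}\label{lower}
Every state satisfies $H(\mu)\ge H_*+\DD(\mu)-C\EE$. A state supported on $S\cap\Z$ satisfies $H(\mu)\le H_*+\|\nu\|^2+C\EE$.
\end{lemma}

\begin{proof}
By \eqref{split} and \eqref{pot},
\begin{equation}\label{exact}
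H(\mu)-H_*=\frac12\|\nu\|^2+\frac12\sum q_ir_i+\int(\zeta+\eta)\,d\mu+\int(h-\phi*\tau)\,d\nu.
\end{equation}
Let $w=AL^3(L+T)^{-3/2}$. Then $|h|\lesssim w$. Also $|\eta|\le\zeta/2+Cw$, because $|\eta|\le\zeta/2$ once $t$ exceeds a large multiple of $L$, and $|\eta|\lesssim AL^{3/2}$ before that. Direct integration gives $\|w\|_2\lesssim\sqrt\EE$ and $\int w|\sigma|\lesssim\EE$. Since $w(x+y)\le w(x)\br y^{3/2}$, we have $w*\psi\asymp w$. As $\mu\ge0$, \eqref{band} now gives
\[
\int w\,d\mu\lesssim\int(w*\psi)\,d\mu=\int(w*\psi)\,\sigma+\int w\,(\psi*\nu)\lesssim\EE+\sqrt\EE\,\|\nu\|.
\]
The same bound follows for $|\int h\,d\nu|$.

Next, by Lemma~\ref{conv},
\[
\|\phi*\tau\|_2^2\le\int|\tau|\,\big(|\phi*\phi|*|\tau|\big)\lesssim A^2L^3.
\]
The transform of $\phi*\tau$ is supported where $\gamma\gtrsim1$, so $|\int\phi*\tau\,d\nu|\lesssim\sqrt\EE\,\|\nu\|$.

Insert these bounds in \eqref{exact} and use $C\sqrt\EE\,\|\nu\|\le\frac14\|\nu\|^2+C^2\EE$. This proves the first statement. For the second, note that on $S\cap\Z$ all $r_i$ vanish, as do $\zeta$ and $\eta$.
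\end{proof}

\subsection{A Trial Lattice}

Let $F(x)=\int_{-\infty}^x\sigma$. By \eqref{rho} and \eqref{taub}, there is a constant $C_1$ such that $\sigma\ge0$ and $0\le F\le N$ on $S'=\{x\in S:t(x)\ge C_1L\}$. Let $F_0$ equal $F$ on $S'$, $0$ to its left and $N$ to its right. Place at each integer $j$ the charge
\[
\lfloor F_0(j+\tfrac12)\rfloor-\lfloor F_0(j-\tfrac12)\rfloor,
\]
omitting those that are zero. Since $F_0$ is nondecreasing, this is a state $\mu_0$ on $S\cap\Z$.

Let $G(x)$ be the mean over $[x-\frac12,x+\frac12]$ of the distribution function of $\nu_0=\mu_0-\sigma$. Then $|\hat G|=|\hat\nu_0\sin\pi\xi|/(2\pi^2\xi^2)$, so \eqref{gam} gives $\|\nu_0\|\lesssim\|G\|_2$.

The mean of the distribution function of $\mu_0$ is the piecewise linear function interpolating $\lfloor F_0\rfloor$ at the half-integers. Thus, if $[x-1,x+1]\subset S'$,
\[
|G(x)|\lesssim1+\sup_{[x-1,x+1]}|\sigma'|\lesssim1+AT^{-1/2}.
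\]
The rest of the support of $G$ has measure $O(L)$, and there $|G|\lesssim AL^{3/2}$. Hence $\|\nu_0\|^2\lesssim\ell+A^2L+A^2L^4\lesssim\EE$. By Lemma~\ref{lower}, $H(\mu_0)\le H_*+C\EE$.

Moving each of the $O(\ell)$ particles of $\mu_0$ by at most $N^{-3}$ changes $H$ by $O(1)$. By \eqref{fug}, the resulting states have $\Pi$-measure at least $N^{-C\ell}$. Since $\ell L\lesssim\EE$,
\begin{equation}\label{Zlow}
Z\ge e^{-\beta H_*-C\EE}.
\end{equation}

\subsection{The Entropy}

We claim that
\begin{equation}\label{ent}
\int e^{-\beta\DD/2}\,d\Pi\le e^{C\EE}.
\end{equation}
Let $K$ be a large constant. Partition $S^+=[a-1,b+1]$ into $O(\ell)$ intervals of length at most $\frac12$. By \eqref{Rlow}, an interval holding $k$ particles contributes at least $ck(k-1)$ to $\beta\DD/2$, and $ck(k-1)\ge KLk-CL^2$. A particle at $x\notin S^+$ contributes at least $\beta\zeta(x)/4\ge KL+t(x)$. Hence
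\[
e^{-\beta\DD/2}\le e^{C\ell L^2}\prod_iN^{-K}e^{-\dist(x_i,S^+)}.
\]
Drop the constraint on the total charge, keeping only $q_i\le N$. The integral of the product is then at most $\exp(C\ell N^{-K}\sum_{q\le N}z_q)$, which is bounded if $K$ is large. Since $\ell L^2\lesssim\EE$, this proves \eqref{ent}.

Lemma~\ref{lower}, \eqref{Zlow} and \eqref{ent} give $\log Z=-\beta H_*+O(\EE)$. Combine this with \eqref{shift} and \eqref{Hstar}, and recall that $\int\rho^2=\lambda\int\rho_N^2$ and $P_k=\lambda c_k$. This proves Theorem~\ref{free}.

The same three estimates show that, for a large enough constant $C_2$,
\begin{equation}\label{cold}
\mathrm{prob}(\DD>C_2\EE)\le e^{C\EE-\beta C_2\EE/2}\le e^{-\EE}.
\end{equation}
Call a state \emph{cold} if $\DD\le C_2\EE$. In a cold state $\zeta(x_i)\lesssim\EE$ for all $i$, so all particles lie in $[-N,N]$.

\subsection{Heavy and Light Particles}\label{heavy}

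Fix a cold state. For $\kappa>0$ let $B_\kappa=\{x\in S:t(x)\ge\kappa L^5\}$. The bulk is $B_{1/\lambda}$, which is contained in $B_{1/5}$. On $B_{1/10}$ we have
\begin{equation}\label{small}
\sqrt\EE/\rho\asymp L^2t^{-1/2}\lesssim L^{-1/2}.
\end{equation}
All $o(1)$ terms below come from \eqref{small}, and are uniform. By \eqref{band} and Lemma~\ref{conv},
\begin{equation}\label{local}
f*\mu=\rho\int f+O(\sqrt\EE)\quad\text{on }\R\qquad(f=\phi,\psi).
\end{equation}
Taking $f=\psi$ gives $\mu([x-1,x+1])\lesssim\rho(x)+\sqrt\EE$ for all $x$. For $x\in B_{1/10}$ we have $\rho(x+y)\lesssim\rho(x)\br y^{1/2}$, and therefore
\begin{equation}\label{mass}
\sum_jq_j\br{x_j-x}^{-4}\lesssim\rho(x).
\end{equation}
Suppose a function $f$ satisfies $|f(y)|\lesssim\dist(y,\Z\setminus\{0\})\br y^{-4}$. Then \eqref{Rlow}, \eqref{mass} and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\sum_{j\ne i}q_j|f(x_j-x_i)|\lesssim\sqrt{r_i\rho(x_i)}\qquad(x_i\in B_{1/10}).
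\end{equation}
This applies to $f=\phi$. Since $\phi(0)=1$, comparison with \eqref{local} yields
\begin{equation}\label{dich}
|q_i-\rho(x_i)|\lesssim\sqrt\EE+\sqrt{r_i\rho(x_i)}.
\end{equation}

Call a particle in $B_{1/10}$ \emph{heavy} if $q_i\ge\rho(x_i)/2$, and \emph{light} otherwise. Since $\sum q_ir_i\lesssim\EE$, \eqref{dich} shows that
\begin{align}
r_i&\lesssim\EE/\rho(x_i)\quad\text{and}\quad q_i=\rho(x_i)+O(\sqrt\EE)&&\text{if $i$ is heavy},\label{hv}\\
r_i&\gtrsim\rho(x_i)&&\text{if $i$ is light}.\label{lt}
\end{align}
By \eqref{lt}, the light particles within a bounded distance of a point $x\in B_{1/5}$ carry total charge $O(\EE/\rho(x))=o(\rho(x))$.

\begin{lemma}\label{chain}
Every point of $B_{1/5}$ is within a bounded distance of a heavy particle. If $x_i\in B_{1/5}$ is heavy, the next heavy particle to its right is at $x_i+1+o(1)$.
\end{lemma}

\begin{proof}
Let $x\in B_{1/5}$. By \eqref{local}, $\phi*\mu(x)=(1+o(1))\rho(x)$. By \eqref{mass}, particles farther than $K$ from $x$ contribute $O(\rho(x)/K)$ to this. For a large constant $K$ it follows that $\mu([x-K,x+K])\gtrsim\rho(x)$. Light particles cannot supply this charge, which proves the first claim.

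Now let $x_i\in B_{1/5}$ be heavy. Apply \eqref{CS} to the function equal to $\phi(y-1)$ for $|y-1|>\frac14$ and to $0$ otherwise. By \eqref{hv}, and because $\phi(-1)=0$, the particles farther than $\frac14$ from $x_i+1$ contribute $O(\sqrt\EE)$ to $\phi*\mu(x_i+1)$. So charge $\gtrsim\rho(x_i)$ lies within $\frac14$ of $x_i+1$, and it includes a heavy particle.

The next heavy particle $x_j$ therefore has $0<x_j-x_i\le\frac54$. Also $R(x_j-x_i)\lesssim\EE/(q_iq_j)=o(1)$. By \eqref{Rlow}, $x_j-x_i=1+o(1)$.
\end{proof}

\subsection{Merging Particles}\label{merge}

A light particle can cost much less than $\EE$, so the bound on the excess does not exclude it. We compare each state with one having fewer particles.

\begin{lemma}\label{mg}
Consider the states in $[-N,N]$ in which $H$ can be lowered by at least $\Gamma$ by deleting some $k\ge1$ particles and giving their charge to one other particle. These states have probability at most $N^{Ck}e^{-\beta\Gamma}$.
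\end{lemma}

\begin{proof}
For such a state, $e^{-\beta H(\mu)}\le e^{-\beta\Gamma}\sum_{\mu'}e^{-\beta H(\mu')}$, where $\mu'$ runs over all results of such a merger. Integrate against $\Pi$. The identity $\frac1{M!}\binom Mk=\frac1{k!\,(M-k)!}$ accounts for the choice of deleted particles. Given $\mu'$, we recover $\mu$ by choosing the recipient (at most $N$ ways), the deleted charges (at most $N^k$ ways) and their locations (volume $(2N)^k$). By \eqref{fug}, the ratio of the fugacity factors is at most $N^{Ck}$. The integral is thus at most $N^{Ck}e^{-\beta\Gamma}Z$.
\end{proof}

Put $\Psi=V+W*\mu$. Merging particle $i$ into particle $j$ lowers $H$ by
\begin{equation}\label{gain}
q_i\big(\Psi(x_i)-\Psi(x_j)\big)-q_i^2\log(\lambda|x_i-x_j|).
\end{equation}
Here $\Psi(x_i)=(V+g*\sigma+g*\nu)(x_i)+r_i$. By the Cauchy--Schwarz inequality,
\[
|g*\nu(x)-g*\nu(y)|\le\|\nu\|\,\|\delta_x-\delta_y\|\lesssim\|\nu\|\sqrt{\log(2+|x-y|)}.
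\]
In \eqref{pot} we have $h-\phi*\tau=O(AL)$. So in a cold state, if $j$ is heavy,
\begin{equation}\label{Psi}
\Psi(x_i)-\Psi(x_j)=(\zeta+\eta)(x_i)+r_i+O\Big(\sqrt{\EE\log(2+|x_i-x_j|)}\Big).
\end{equation}
We now exclude three kinds of cold state.

\emph{A light particle in $B_{1/5}$.} Merge it into a heavy particle at bounded distance. Here $\zeta+\eta=0$, $r_i\gtrsim\rho(x_i)$ and $q_i=o(\rho(x_i))$. By \eqref{gain} and \eqref{Psi}, the gain is at least $cq_i\rho(x_i)\ge cA$.

\emph{A particle outside $S$ with $t=t(x_i)\ge L^5$.} By Lemma~\ref{chain} there is a heavy particle within distance $2t$. We have $(\zeta+\eta)(x_i)\gtrsim At^{3/2}$ and $q_i\lesssim\EE/\zeta(x_i)\lesssim A$. The gain is at least $q_i(cAt^{3/2}-CAL^2\log t)\ge cA$.

By Lemma~\ref{mg} with $k=1$, these two kinds have total probability at most $N^Ce^{-cA}$.

\emph{More than $k$ particles in an interval of length $1/(2\pi)$.} Take $k+1$ of them. Any two satisfy $W(x_i-x_j)-W(0)\ge1$. Merge them all into one of their number, chosen at random with probability proportional to its charge. The mean of the new measure is the old one, so the external energy and the interaction with the other particles are unchanged on average. The average gain is thus
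\[
\sum_{i<j}q_iq_j\big(W(x_i-x_j)-W(0)\big)\ge k^2/2,
\]
the sum being over the chosen particles. Some merger gains at least this much. By Lemma~\ref{mg} the probability is at most $N^{Ck}e^{-\beta k^2/2}$. This is at most $e^{-2L^2}$ when $k$ is a large constant multiple of $L$.

By these bounds and \eqref{cold}, with probability at least $1-e^{-L^2}$ the state is cold and of none of the three kinds. Every bulk particle is then heavy, and statement 2 of Theorem~\ref{crystal} follows from \eqref{hv} and \eqref{small}. By Lemma~\ref{chain}, consecutive bulk particles are at distance $1+o(1)$. So \eqref{Rlow} gives
\[
A^2\sum_jt(x_j)(x_{j+1}-x_j-1)^2\lesssim\sum_jq_jq_{j+1}R(x_{j+1}-x_j)\lesssim\EE=A^2L^4,
\]
which is statement 1. Lemma~\ref{chain} also places a bulk particle within a bounded distance of each end of the bulk. All remaining particles have $t\le L^5$, and there are $O(L)$ of them per unit length. This is statement 3, and Theorem~\ref{crystal} is proved. \qed

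\subsection{When the Wire Is a Circle}

Let $u$ be the cosine of the angle between two points. Their interaction is $W(u)=-\frac12\log(2-2u)$. Set $\alpha=\frac29(\log3-1)>0$ and
\[
g(u)=-\tfrac12\log3+\tfrac13(u+\tfrac12)+\alpha(u+\tfrac12)^2.
\]
Then $g(1)=0$, and $g$ is tangent to $W$ at $u=-\frac12$. Since $W''\ge\frac18>2\alpha$ on $[-1,1)$, the difference $R=W-g$ satisfies $R(u)\gtrsim(u+\frac12)^2$ there. Moreover,
\[
g(\cos\theta)=-\tfrac13\log3+(\tfrac13+\alpha)\cos\theta+\tfrac\alpha2\cos2\theta.
\]
With $r_i$ defined from this $R$ as in \eqref{split}, we get
\begin{equation}\label{circ}
E+\frac{N^2}6\log3=\frac{1+3\alpha}6\Big|\sum q_ix_i\Big|^2+\frac\alpha4\Big|\sum q_ix_i^2\Big|^2+\frac12\sum q_ir_i.
\end{equation}
The right side is nonnegative. It vanishes exactly when all mutual angles are $2\pi/3$ and $\sum q_ix_i=0$. This proves the inequality and identifies the case of equality.

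Take three integer charges within $1$ of $N/3$, placed within $N^{-2}$ of the vertices of an equilateral triangle. These states show that $Z_N\ge N^{-C}3^{\beta N^2/6}$. Without the Boltzmann factor, all states together have weight at most $N^{CN}$. So, with probability tending to $1$, the right side of \eqref{circ} is $O(\EE)$, where now $\EE=N\log N$.

For such a state we repeat the argument of Section~\ref{heavy} with $\phi(u)=\frac23(u+\frac12)$. We have $\phi(1)=1$ and $|\phi|\lesssim\sqrt R$ on $[-1,1)$, while $\sum_jq_j\phi(\operatorname{Re}x_j\bar x_i)=N/3+O(\sqrt\EE)$. Hence
\[
|q_i-N/3|\lesssim\sqrt\EE+\sqrt{Nr_i}.
\]
A particle with $q_i\ge N/6$ has $r_i\lesssim\EE/N$, and so $q_i=N/3+O(\sqrt\EE)$. Every other particle has $r_i\gtrsim N$, so together these carry charge $O(\log N)$. There are therefore exactly three heavy particles. The last term of \eqref{circ} forces their mutual angles to be $2\pi/3+o(1)$.

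By \eqref{circ}, the potential of the state for the kernel $g$ is constant up to $O(\sqrt\EE)$. As in \eqref{gain}, merging a light particle into a heavy one therefore gains at least $cN$. Lemma~\ref{mg} holds on the circle with the same proof, so the states in question that contain a light particle have probability at most $N^Ce^{-cN}$.

Finally, the three-particle states contribute at most $N^C3^{\beta N^2/6}$ to $Z_N$, and we have shown that they carry a fraction $1-o(1)$ of it. This gives the estimate for $\log Z_N$ and proves Theorem~\ref{circle}. \qed

\end{document}
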